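# SHARP BOUNDS ON THE FINITE TERMINATION OF A GLOBALIZED NEWTON METHOD FOR STRONGLY MONOTONE QUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globalized Newton method of Dreves, von Heusinger, Kanzow and Fukushima finds the normalized Nash equilibrium of a strongly monotone quadratic game with constraints $Ax\le b$ in finitely many iterations. We ask how many. If the exponent in the descent test of the method equals 2 and degeneracy is resolved by a simple rule, at most $Cm\log(2\chi)$ iterations are needed. Here $m$ is the number of constraints, $\chi$ is an angle condition number of $A$, and $C$ depends only on the monotonicity and Lipschitz constants of the game and on the parameters of the method. The starting point, the linear cost terms and $b$ play no role. This order is attained for $\chi=1$ and throughout a range of $\chi$ from polynomial to doubly exponential in $m$. In particular, exponentially many iterations can occur when the Jacobian of the game is the identity. For every other exponent no such bound exists, even with two variables and one constraint.

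**Key Words:** Generalized Nash equilibrium problem, Regularized Nikaido-Isoda function, Nonsmooth Newton method, Finite termination, Worst-case complexity.

## 1 Introduction

This paper determines how long the globalized Newton method from [5] can take to solve a strongly monotone quadratic game exactly. The method combines the local Newton iteration from [10] with a merit function from [9]. It is observed in [5] that an iterate close enough to the equilibrium of such a game is followed by the equilibrium itself. Most of the test runs reported there end after at most four iterations, almost regardless of the starting point.

The local argument gives no uniform count. The neighbourhood in which one step suffices can shrink to a point as a slack or a multiplier at the solution tends to zero, and the starting point may be arbitrarily far away. We show that the number of iterations is nevertheless bounded, and we find its worst-case order. With constants depending on the monotonicity and Lipschitz constants of the game and on the parameters of the method, the results are as follows.

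- Let the exponent $s$ in the descent test be 2. Then $O(m\log(2\chi))$ iterations suffice, provided that a simple selection rule is used where the active constraints are linearly dependent. Without any rule, $O((m+n)\log(2n\Delta))$ iterations suffice for integer constraint matrices with subdeterminants at most $\Delta$ in absolute value (Theorem 3.4).
- The first bound is sharp up to a constant factor for $\chi=1$ and for $\chi$ between a fixed power of $m$ and $2^{2^{m/4}}$. With $n$ variables and $2n+2$ constraints, the method can take $2^{n-2}-2$ full Newton steps (Example 4.1, Theorem 4.2, Corollary 4.3).
- For $s\ne2$, which includes the value $2.1$ used in [5], no bound independent of the starting point and the linear cost terms exists (Theorem 4.4).

Finite termination of nonsmooth Newton methods has a long history, see [6, 13]. Recent methods for quadratic games include an active-set algorithm that is finite under nondegeneracy conditions [3] and Newton methods with global and fast local convergence [17]. Global rates for a semismooth Newton method for minimization are given in [2]. Counts for the identification of active constraints, such as the one in [15], involve a strict complementarity margin.

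Bounds that ignore the right-hand side and the linear costs were obtained by Tardos [18] and by Vavasis and Ye [19] for linear programs, and in [7] for strictly convex quadratic programs, each time with an algorithm designed for the purpose. Closest to our upper bound are the analyses of policy iteration with a fixed discount factor [8, 21]. From these papers and from [19] we take the idea of playing a linear rate against a small number of relevant magnitudes. The arguments in [8, 21] rely on the order structure of dynamic programming, whereas ours uses the normal cones of a polyhedron. Our lower bound is in the tradition of [1, 14] and uses the reflection technique of [4, 12]. We know of no earlier matching upper and lower bounds of this type for a nonsmooth Newton method on general polyhedra.

There are $N$ players. Player $\nu$ chooses the block $x^\nu$ of $x\in\mathbb R^n$ and has the cost $\theta_\nu(x)$, and $x$ must lie in a joint strategy set $X$. We work in the following setting.

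**Assumption 1.1** *(i) The functions $\theta_\nu$ are quadratic, and $f(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N=Mx+q$ satisfies $\|M\|\le L$ and $d^TMd\ge\mu\|d\|^2$ for all $d$, where $\mu>0$.*

*(ii) The set $X=\{x\mid Ax\le b\}$ is nonempty, and $A$ has $m\ge1$ rows $a_i^T\neq0$.*

A *normalized Nash equilibrium* is a point $\bar x\in X$ such that $\bar v:=-f(\bar x)$ lies in the normal cone $N_X(\bar x)$. By strong monotonicity, there is exactly one.

Section 2 collects the estimates that we need. Section 3 states the algorithm and proves the upper bounds. Section 4 contains the lower bounds, and Section 5 some final remarks.

Norms are Euclidean and logarithms have base 2. The matrix $A_J$ consists of the rows with indices in $J$, and $U_J:=\operatorname{span}\{a_j\mid j\in J\}$. We call $J$ *independent* if these rows are linearly independent. The active index set at $y\in X$ is $I(y)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\mu$, $L$ and the parameters $\alpha,\beta,\rho,\sigma,\tau$ introduced below.

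## 2 Preliminaries

Assumption 1.1 is in force throughout. Let $B$ be the block diagonal part of $M$ with respect to the players. It is symmetric positive definite with $\|B\|\le L$. For $\gamma>0$ put $Q_\gamma:=B+\gamma I$. The regularized Nikaido-Isoda function of the game is
$$\Psi_\gamma(x,y)=f(x)^T(x-y)-\tfrac12(x-y)^TQ_\gamma(x-y).$$
Let $y_\gamma(x)$ be its maximizer over $y\in X$, let $V_\gamma(x)$ be the maximal value, and put $F_\gamma(x):=y_\gamma(x)-x$. The maximizer is characterized by
$$v_\gamma(x):=Q_\gamma(x-y_\gamma(x))-f(x)\in N_X(y_\gamma(x)).\tag{1}$$
In particular, $y_\gamma(\bar x)=\bar x$ and $v_\gamma(\bar x)=\bar v$. We fix $\beta>\alpha>0$ and write $V:=V_\alpha-V_\beta$. The following facts are [5, Theorem 2.1, Lemma 2.4], originally from [9], written out for quadratic costs.

**Theorem 2.1** *The function $V$ is continuously differentiable, and*
$$\nabla V=M^T(y_\beta-y_\alpha)+v_\beta-v_\alpha,\tag{2}$$
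$$\tfrac{\beta-\alpha}{2}\|F_\beta\|^2\le V\le\tfrac{\beta-\alpha}{2}\|F_\alpha\|^2.\tag{3}$$

Estimates of the next kind are standard for D-gap functions, cf. [20]. We include the proof because the constants must not depend on $X$, $q$ or $n$.

**Lemma 2.2** *The maps $y_\alpha,y_\beta,v_\alpha,v_\beta,\nabla V$ have Lipschitz constants at most $C$. For all $x$,*
$$\|x-\bar x\|\le C\|F_\beta(x)\|,\qquad\|F_\beta(x)\|\le C\|\nabla V(x)\|,\tag{4}$$
$$c\|x-\bar x\|^2\le V(x)\le C\|x-\bar x\|^2.\tag{5}$$

**Proof.** By (1) and the monotonicity of $N_X$,
$$\gamma\|y_\gamma(x)-y_\gamma(x')\|\le\|Q_\gamma-M\|\,\|x-x'\|.$$
Together with (1) and (2), this gives the Lipschitz bounds.

Let $y=y_\beta(x)$. Then $f(y)+v_\beta(x)=(Q_\beta-M)(x-y)$. Since $f+N_X$ is strongly monotone, $\mu\|y-\bar x\|\le\|Q_\beta-M\|\,\|x-y\|$. This proves the first part of (4).

Multiplying (2) by $y_\beta-y_\alpha$ gives $\mu\|y_\beta-y_\alpha\|\le\|\nabla V\|$. By (1), we can also write (2) as
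$$\nabla V=(M^T-Q_\alpha)(y_\beta-y_\alpha)-(\beta-\alpha)F_\beta .$$
The second part of (4) follows. Finally, (5) is a consequence of (3), (4) and the Lipschitz continuity of $F_\alpha$. □

Let $\mathcal B(x)$ be the family of independent sets $J\subseteq I(y_\beta(x))$ such that $v_\beta(x)$ is a nonnegative combination of the $a_j$, $j\in J$. It is nonempty by Carathéodory's theorem. The *computable generalized Jacobian* of $F_\beta$ at $x$ consists of the matrices $H_J=Y_J-I$, $J\in\mathcal B(x)$, where $e=Y_Jd$ is determined by
$$A_Je=0,\qquad Q_\beta(d-e)-Md\in U_J.\tag{6}$$
This is formula (14) of [5]. For independent $J$ we put
$$\pi_J:=\operatorname{dist}\big(\bar x,\{z\mid A_Jz=b_J\}\big).$$

**Lemma 2.3** *Let $J\in\mathcal B(x)$. Then $H_J$ is nonsingular and $\|H_J\|\le C$. The Newton point $x-H_J^{-1}F_\beta(x)$ is the unique $z_J$ with $A_Jz_J=b_J$ and $f(z_J)\in U_J$, and*
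$$\|z_J-\bar x\|\le C\max\{\pi_J,\operatorname{dist}(\bar v,U_J)\}.\tag{7}$$

**Proof.** Multiplying the inclusion in (6) by $e$ gives $\beta\|e\|\le\|Q_\beta-M\|\,\|d\|$, so $\|H_J\|\le C$. If $A_Jd=0$ and $Md\in U_J$, then $d^TMd=0$ and hence $d=0$. This shows both that $H_J$ is nonsingular and that $z_J$ is unique.

Let $H_Jd=-F_\beta(x)$ and $e=Y_Jd$. Then $x+d=y_\beta(x)+e$, so $A_J(x+d)=b_J$. By (1), the vector in the inclusion (6) equals $-v_\beta(x)-f(x+d)$. Hence $f(x+d)\in U_J$.

Let $P$ be the orthogonal projector onto $\ker A_J$, and let $w=z_J-\bar x$. Then $\|(I-P)w\|=\pi_J$ and $PMw=P\bar v$. Multiplying the last equation by $Pw$ yields $\mu\|Pw\|\le\|P\bar v\|+L\pi_J$. This is (7). □

We call $J\in\mathcal B(x)$ *facial* if there is a point $z\in X$ with
$$v_\beta(x)\in N_X(z)\subseteq U_J.\tag{8}$$
If $I(y_\beta(x))$ is independent, every $J\in\mathcal B(x)$ is facial, because $J=I(z)$ for some $z\in X$. In general, one obtains a facial set by extending any $J\in\mathcal B(x)$ to a maximal independent subset of $I(y_\beta(x))$; then (8) holds with $z=y_\beta(x)$. The selection rule mentioned in the introduction is to use facial sets.

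The condition number in our bounds is
$$\chi=\chi(A):=\max\left\{\frac{\|\sum_{j\in J'}\xi_ja_j\|}{\|\sum_{j\in J}\xi_ja_j\|}\ \middle|\ J\text{ independent},\ J'\subseteq J,\ 0\ne\xi\in\mathbb R^J\right\}.$$
It measures how small the angle between $U_{J'}$ and $U_{J\setminus J'}$ can be. It is at least 1, is invariant under scaling of the rows, and equals 1 for box constraints. For nonsingular $S$, we have $\chi(AS^{-1})\le\|S\|\,\|S^{-1}\|\,\chi(A)$. Part (ii) of the next lemma is an error bound of Hoffman's type [11].

**Lemma 2.4** *(i) If all rows have norm one and $J$ is independent, then $\|\xi\|\le2\chi\|A_J^T\xi\|$.*

*(ii) If $\Phi,\Phi'$ are normal cones of $X$, $w\in\Phi$ and $w'\in\Phi'$, then $\operatorname{dist}(w,\Phi\cap\Phi')\le\chi\|w-w'\|$.*

*(iii) If $A$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, then $\chi\le n^2\Delta^2$.*

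**Proof.** (i) For every choice of signs, $\|\sum_j\pm\xi_ja_j\|\le2\chi\|A_J^T\xi\|$. The mean of the squared left-hand side over all signs is $\|\xi\|^2$.

(ii) Let $K,K'$ be the active sets that generate $\Phi,\Phi'$. Write $w=A_K^T\lambda$ and $w'=A_{K'}^T\lambda'$ with $\lambda,\lambda'\ge0$. The polyhedron
$$\{(\xi,\xi')\ge0\mid A_K^T\xi-A_{K'}^T\xi'=w-w'\}$$
contains $(\lambda,\lambda')$ and contains no line. So $(\lambda,\lambda')$ is the sum of a convex combination $(\xi,\xi')$ of vertices and a recession direction. The latter fact means that $w-A_K^T\xi=w'-A_{K'}^T\xi'\in\Phi\cap\Phi'$. At a vertex, the rows with positive coefficients are linearly independent, so $\|A_K^T\xi\|\le\chi\|w-w'\|$. This inequality passes to convex combinations.

(iii) For independent $J$, Cramer's rule gives $|\xi_j|\le\sqrt n\,\Delta\|A_J^T\xi\|$. Moreover, $\|a_j\|\le\sqrt n\,\Delta$ and $|J|\le n$. □

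## 3 Finite Termination of the Globalized Newton Method

The following is Algorithm 3.1 of [5] with tolerance zero. By Lemma 2.3, its Newton equation is always solvable.

**Algorithm 3.1**

(S.0) *The input consists of $x^0\in\mathbb R^n$, $s>1$, $\rho>0$ and $\sigma,\tau\in(0,1)$. For $k=0,1,\dots$, do the following.*

(S.1) *Terminate if $F_\beta(x^k)=0$.*

(S.2) *Select $J_k\in\mathcal B(x^k)$ and let $d^k:=-H_{J_k}^{-1}F_\beta(x^k)$.*

(S.3) *Put $x^{k+1}:=x^k+d^k$ and end the iteration if*
$$V(x^k+d^k)\le\tau V(x^k).\tag{9}$$

(S.4) *Replace $d^k$ by $-\nabla V(x^k)$ unless*
$$\nabla V(x^k)^Td^k\le-\rho\|d^k\|^s.\tag{10}$$

(S.5) *Put $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with*
$$V(x^k+td^k)\le V(x^k)+\sigma t\nabla V(x^k)^Td^k.\tag{11}$$

Write $r_k:=\|x^k-\bar x\|$. We first show that every iteration makes linear progress and is, up to a constant factor, at least as good as the full Newton step.

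**Lemma 3.2** *If $s=2$, every iteration satisfies*
$$V(x^{k+1})\le(1-c)V(x^k),\qquad r_{k+1}\le C\|z_{J_k}-\bar x\|,$$
*where $c\in(0,1)$.*

**Proof.** The first inequality is clear if (9) holds. Otherwise, the direction used in (S.5) satisfies
$$\nabla V(x^k)^Td^k\le-\rho'\|d^k\|^2,\qquad\rho':=\min\{\rho,1\}.$$
It also satisfies $\|d^k\|\ge cr_k$, by (4) and $\|H_{J_k}\|\le C$. If $L_V\le C$ is a Lipschitz constant of $\nabla V$, then (11) holds for $0<t\le2(1-\sigma)\rho'/L_V$. Hence $t_k\ge c$, and $V$ decreases by at least $cr_k^2$. Now apply (5).

If (9) holds, then $x^{k+1}=z_{J_k}$. If it fails, then $V(x^{k+1})\le V(x^k)<V(z_{J_k})/\tau$. In both cases (5) gives the second inequality. □

The right-hand side of (7) can take exponentially many values. The main point is that they lie in a few clusters. A *window of ratio $R$* is an interval $[t,Rt]$ with $t>0$.

**Lemma 3.3** *(i) The nonzero values $\pi_J$, $J$ independent, lie in at most $m$ windows of ratio $3\chi$.*

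*(ii) The nonzero values $\operatorname{dist}(\bar v,N_X(z))$, $z\in X$, lie in at most $m+1$ windows of ratio $3\chi$.*

*(iii) If $A$ is as in Lemma 2.4 (iii), the nonzero values $\operatorname{dist}(\bar v,U_J)$, $J$ independent, lie in at most $2n+1$ windows of ratio $2n^2\Delta^2$.*

**Proof.** (i) Scale the constraints so that $\|a_i\|=1$, and order them so that the slacks $\zeta_i:=b_i-a_i^T\bar x\ge0$ are nondecreasing. Put $S_0:=0$ and $S_i:=(\zeta_1^2+\dots+\zeta_i^2)^{1/2}$.

Let $\pi_J>0$ and $j:=\max J$. The shortest solution of $A_Je=\zeta_J$ has norm $\pi_J$ and the form $e=A_J^T\xi$. Thus $\pi_J^2=\xi^T\zeta_J\le2\chi\pi_J\|\zeta_J\|$ by Lemma 2.4 (i), and therefore
$$\zeta_j\le\pi_J\le2\chi S_j.$$
Let $i$ be the smallest index with $\pi_J\le2\chi S_i$, so that $1\le i\le j$. Then $\pi_J>S_{i-1}$ and $\pi_J\ge\zeta_i$. Hence $\pi_J\in[S_i/\sqrt2,\,2\chi S_i]$.

(ii) For $z,z'\in X$,
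$$N_X(z)\cap N_X(z')=N_X\big(\tfrac12(z+z')\big)=\{w\in N_X(z')\mid w^T(z-z')=0\}.$$
So the intersection of two normal cones $\Phi,\Phi'$ is a normal cone. It either equals $\Phi'$ or has smaller dimension than $\Phi'$.

For $i=0,\dots,m$, let $h_i$ be the least distance from $\bar v$ to a normal cone of dimension at most $i$, with $h_i:=\infty$ if there is none. Consider a normal cone $\Phi$ with $h:=\operatorname{dist}(\bar v,\Phi)>0$. Since $\dim\Phi\le m$, there is a smallest $i$ with $h_i\le h$. Let $\Phi'$ attain $h_i$.

If $\Phi'\subseteq\Phi$, then $h=h_i$. Otherwise $\dim(\Phi\cap\Phi')\le i-1$. Applying Lemma 2.4 (ii) to the projections of $\bar v$ onto $\Phi$ and $\Phi'$, we get
$$h<h_{i-1}\le\operatorname{dist}(\bar v,\Phi\cap\Phi')\le h+2\chi h\le3\chi h.$$
In both cases $h$ lies in one of the intervals $[h_l/(3\chi),h_l]$ with $0<h_l<\infty$.

(iii) Let $G$ be the set of integer vectors with entries at most $\Delta$ in absolute value, and put $\Gamma:=2n\Delta$. We use an argument of Goemans, see [16]. Suppose that $g_1,\dots,g_K\in G$ satisfy $g_K^T\bar v>0$ and $g_i^T\bar v\ge\Gamma g_{i+1}^T\bar v$ for $i<K$. Then the system
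$$(g_i-\Gamma g_{i+1})^Tv\ge0\quad(i<K),\qquad g_K^Tv\ge1$$
is solvable. Its coefficients are integers of absolute value at most $2\Gamma\Delta$. By Cramer's rule, it has a solution with $\|v\|_\infty\le n!\,(2\Gamma\Delta)^n\le\Gamma^{2n}$. Hence $\Gamma^{K-1}\le g_1^Tv<\Gamma^{2n+1}$, that is, $K\le2n+1$. Covering greedily from the top, we find that the nonzero numbers $|g^T\bar v|$, $g\in G$, lie in at most $2n+1$ windows of ratio $\Gamma$.

If $|J|=n$, the distance in question is zero. Otherwise, Cramer's rule provides a basis of $\ker A_J$ in $G$ whose restriction to the nonbasic coordinates is a nonzero integer multiple of the identity. Let $h$ be the largest value of $|g^T\bar v|$ on this basis. Then
$$h/(\sqrt n\,\Delta)\le\operatorname{dist}(\bar v,U_J)\le\sqrt n\,h,$$
and the assertion follows. □

**Theorem 3.4** *Let Assumption 1.1 hold and let $s=2$. There is a constant $C$, depending only on $\mu,L,\alpha,\beta,\rho,\sigma,\tau$, such that Algorithm 3.1 reaches $\bar x$ from every starting point within*

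*(i) $Cm\log(2\chi)$ iterations, if all $J_k$ are facial;*

*(ii) $C(m+n)\log(2n\Delta)$ iterations for any choice of the $J_k$, if $A$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value;*

*(iii) $C2^m$ iterations in all cases.*

**Proof.** (a) In case (i), let $\Phi_k$ be the normal cone in (8) that belongs to $x^k$ and $J_k$. In the other cases, let $\Phi_k:=U_{J_k}$. Then always $v_\beta(x^k)\in\Phi_k\subseteq U_{J_k}$. Put
$$\delta_k:=\max\{\pi_{J_k},\operatorname{dist}(\bar v,\Phi_k)\}.$$
The two terms are bounded by $\|y_\beta(x^k)-\bar x\|$ and $\|v_\beta(x^k)-\bar v\|$, respectively. Lemma 2.2, Lemma 3.2 and (7) therefore give
$$\delta_k\le Cr_k,\qquad r_{k+1}\le C\delta_k.\tag{12}$$

(b) By (12), (5) and Lemma 3.2, for every $T\ge1$ such that iteration $k+T$ is executed,
$$\delta_{k+T}\le Cr_{k+T}\le C(1-c)^{(T-1)/2}r_{k+1}\le C(1-c)^{(T-1)/2}\delta_k.$$
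Fix $T$ so that the factor in front of $\delta_k$ is at most $\frac12$. Then each term of the sequence $\delta_0,\delta_T,\delta_{2T},\dots$ is at most half its predecessor. Moreover, $\delta_k=0$ implies $x^{k+1}=\bar x$. If the sequence has at most $K$ positive terms, the algorithm therefore performs at most $KT+1$ iterations.

(c) A window of ratio $R$ contains at most $\log(2R)$ terms of this sequence. In case (i), Lemma 3.3 (i), (ii) gives $K\le(2m+1)\log(6\chi)$. In case (ii), Lemma 3.3 (i), (iii) and Lemma 2.4 (iii) give $K\le(m+2n+1)\log(6n^2\Delta^2)$. In case (iii), $\delta_k$ is determined by $J_k$, so $K\le2^m$. □

**Remark 3.5** Strict complementarity is not assumed, and the bound in (i) does not involve the number of players or variables. For fixed $\mu$ and $L$, we obtain $O(n)$ iterations on boxes and $O((m+n)\log(2n))$ iterations for totally unimodular matrices, such as those of network flow constraints. Since $t_k\ge c$, each iteration needs a bounded number of evaluations of $y_\alpha$ and $y_\beta$, in addition to one linear system. ◊

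## 4 Worst-Case Examples

In this section the parameters of the algorithm are arbitrary but fixed, and every player controls one variable. We begin with $\chi=1$.

**Example 4.1** Let $X=\mathbb R^n_+$, $0<\epsilon\le\frac14$, and
$$f_1(x)=x_1-1,\qquad f_i(x)=x_i-2\epsilon x_{i-1}+\epsilon^{i-1}\quad(i\ge2).$$
Assumption 1.1 holds with $\mu=\frac12$ and $L=\frac32$, and $\bar x_i=\epsilon^{i-1}$. Consider $x^k:=(\bar x_1,\dots,\bar x_k,0,\dots,0)$ with $0\le k<n$. At this point $f_i$ is zero for $i\le k$, negative for $i=k+1$, and positive for $i>k+1$. Since $y_\beta(x)=\max\{0,x-f(x)/(1+\beta)\}$, the only element of $\mathcal B(x^k)$ is $\{k+2,\dots,n\}$. Its Newton point is $x^{k+1}$. We have $r_{k+1}\le\epsilon r_k$, so (9) holds for small $\epsilon$ by (5). Starting at $0$, the algorithm takes exactly $m=n$ iterations. ◊

For large $\chi$ we construct a polytope with a long chain of vertices that project onto a parabola. The Newton method visits them one by one. The chain runs $2\ell$ times through the $2^p$ rays of a single cone. Each additional run costs only a bounded number of constraints, and the large numbers that it needs enter $b$ and $q$, but not $A$.

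**Theorem 4.2** *There is a constant $C_1\ge1$, depending only on $\alpha,\beta,\tau$, with the following property. For all integers $p,\ell\ge1$ there is a game with*
$$M=I,\qquad n=p+2\ell+1,\qquad m=2p+4\ell+4,\qquad\log\chi\le C_1(2^p+\log\ell),$$
*and a starting point from which Algorithm 3.1, with any $s>1$ and any facial sets $J_k$, takes exactly $2\ell(2^p-1)$ iterations. All of them are full Newton steps, taken at points near which $F_\beta$ is affine.*

**Proof.** Let $\omega\ge2$ be an integer, to be fixed in (e), so large that
$$\beta_0:=\tfrac12(\beta\omega-1-\beta)\ge1.$$
Put $D:=2^p-1$.

(a) *The cone.* For $l=1,\dots,p$ let $\omega_l:=\omega^{2^l-1}$. In the variables $u,\xi_1,\dots,\xi_p$, define the linear forms
$$w_l:=u-\sum_{i\le l}\xi_i,\qquad h_l:=u+\sum_{i\le l}\omega_i\xi_i\qquad(l=0,\dots,p),$$
and write $w:=w_p$, $h:=h_p$. Consider the inequalities
$$\xi_l\ge0,\qquad h_l\le\omega_lw_{l-1}\qquad(l=1,\dots,p).\tag{13}$$
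Those for $l=1$ imply $u\ge0$. We claim that the cone (13) is generated by vectors $g_0,\dots,g_D\in[0,1]^{p+1}$ with $g_0=(1,0,\dots,0)$ and
$$(w,u,h)=(\omega^{-i},1,\omega^i)\quad\text{at }g_i.\tag{14}$$

This follows by induction, starting from the half-line $u\ge0$. The $l$-th pair of inequalities says that $0\le\xi_l\le\lambda$, where $\lambda:=w_{l-1}-h_{l-1}/\omega_l$. At an old generator $g_i$, $i<2^{l-1}$, we have $\lambda(g_i)=\omega^{-i}-\omega^i/\omega_l\in(0,1]$. So the new cone is generated by the vectors $(g_i,0)$ and $(g_i,\lambda(g_i))$. The first satisfies (14) with index $i$, and the second with index $2^l-1-i$.

(b) *The polytope.* Put $R_e:=\omega^{2De}$ for $e=0,\dots,\ell$. Let $Z$ be the set of all $z=(u,\xi,\varphi,\psi)\in\mathbb R^n$ that satisfy (13) and
$$w=1+\sum_{e=1}^\ell\varphi_e,\qquad h=1+\sum_{e=1}^\ell\psi_e,\qquad0\le\varphi_e,\psi_e\le R_e-R_{e-1}.\tag{15}$$
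Counting each equation twice, we have $m$ inequalities with an integer matrix $A_0$. Apart from signed unit vectors, its rows are one row of norm at most $2(l+1)\omega_l$ for each $l$, and four rows of norm at most $n\omega_p$. By Hadamard's inequality, the largest absolute subdeterminant $\Delta$ of $A_0$ satisfies
$$\log\Delta=O(2^p\log\omega+\log\ell),\tag{16}$$
with an absolute constant. Define the affine function
$$\kappa(z):=1+\sum_{e=1}^\ell(R_e\varphi_e+R_{e-1}\psi_e).$$

Next we define pairs $(\hat w_j,\hat h_j)$, $j=0,\dots,2\ell D$, starting from $(1,1)$. In round $e=1,\dots,\ell$, we first multiply $\hat h$ by $\omega^2$ for $D$ steps, during which $\hat w=R_{e-1}$. Then we multiply $\hat w$ by $\omega^2$ for $D$ steps, during which $\hat h=R_e$. Thus
$$\hat w_j=\omega^{j-i},\qquad\hat h_j=\omega^{j+i}\qquad\text{for some }i=i(j)\in\{0,\dots,D\}.$$
Let $\hat z_j\in Z$ be the point with $(u,\xi)=\omega^jg_{i(j)}$ in which the $\varphi_e$, and likewise the $\psi_e$, are filled up in the order of their indices until (15) holds. In each step, $\kappa$ and $\hat w\hat h$ increase by the same amount. Hence
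$$\kappa(\hat z_j)=\omega^{2j},\qquad\|\hat z_j\|\le(p+1)\omega^j+\hat w_j+\hat h_j\le n\omega^{j+D}.\tag{17}$$

(c) *Each $\hat z_j$ is a sharp minimizer.* We show that, for all $z\in Z$,
$$\Lambda_j(z):=\kappa(z)-\omega^{2j}-2\omega^j(u-\omega^j)\ \ge\ \frac{\omega^{j-D}}{2n\Delta}\|z-\hat z_j\|.\tag{18}$$
Let $i=i(j)$, and let hats denote values at $\hat z_j$. By (15) and (17),
$$\Lambda_j=\sum_e(R_e-\hat h)(\varphi_e-\hat\varphi_e)+\sum_e(R_{e-1}-\hat w)(\psi_e-\hat\psi_e)+\hat w\,(\omega^{2i}w+h-2\omega^iu).$$
If a coefficient in one of the sums is positive, the corresponding variable is at its lower bound in $\hat z_j$. If it is negative, the variable is at its upper bound. The last bracket has the value $\omega^{-i'}(\omega^i-\omega^{i'})^2$ at $g_{i'}$. So all terms are nonnegative on $Z$.

Replace each coefficient in the two sums by its sign, and the factor $\hat w$ by 1. This gives an affine function $\Lambda'$ with integer coefficients. The numbers $R_e,\hat w,\hat h$ are powers of $\omega$, and $\hat h\ge\hat w$. Hence every nonzero coefficient in the sums has absolute value at least $\hat w/2$, and
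$$\Lambda_j\ge\tfrac12\omega^{j-D}\Lambda'\ge0\quad\text{on }Z.$$

Suppose that $\Lambda'(z)=0$ for some $z\in Z$. Then $(u,\xi)=\vartheta\omega^jg_i$, and so $(w,h)=\vartheta(\hat w,\hat h)$, for some $\vartheta\ge0$. All $\varphi_e,\psi_e$ with a nonzero coefficient agree with their values at $\hat z_j$. Each sum has at most one zero coefficient. If one of the sums has none, (15) gives $\vartheta=1$. Otherwise there are two cases.

- $(\hat w,\hat h)=(R_{e-1},R_e)$. The two remaining variables are $\varphi_e$ and $\psi_e$. In $\hat z_j$, the first is at its lower bound and the second at its upper bound.
- $(\hat w,\hat h)=(R_e,R_e)$. The two remaining variables are $\varphi_e$ and $\psi_{e+1}$. In $\hat z_j$, the first is at its upper bound and the second at its lower bound.

In either case (15) gives both $\vartheta\ge1$ and $\vartheta\le1$. So $\vartheta=1$, and (15) implies $z=\hat z_j$.

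Thus $\hat z_j$ is the unique minimizer of $\Lambda'$ on $Z$, and in particular a vertex. By Cramer's rule, its tangent cone is generated by nonzero integer vectors of norm at most $n\Delta$. On each of them, the linear part of $\Lambda'$ is a positive integer. Therefore $\Lambda'(z)\ge\|z-\hat z_j\|/(n\Delta)$, which proves (18).

(d) *The game.* Put
$$\eta:=\frac1{2(1+2\beta)n\Delta\,\omega^{D+1}},\qquad S:=\operatorname{diag}(1,\eta,\dots,\eta),\qquad X:=SZ,\qquad\hat x_j:=S\hat z_j.$$
Let $\theta_\nu(x):=\frac12x_\nu^2+q_\nu x_\nu$, where $q$ is defined by $q^TSz=\beta_0(\kappa(z)-1)$. Then $M=B=I$.

On $Z$ we have $u\ge w\ge1$ and $\kappa\ge1$. Since $\hat x_0=(1,0,\dots,0)$,
$$f(\hat x_0)^T(Sz-\hat x_0)=(u-1)+\beta_0(\kappa(z)-1)\ge0\qquad(z\in Z).$$
Hence $\bar x=\hat x_0$.

For $0\le j<2\ell D$, consider
$$v:=Q_\beta(\hat x_{j+1}-\hat x_j)-f(\hat x_{j+1})=\beta\hat x_{j+1}-(1+\beta)\hat x_j-q.$$
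The first coordinate of $v+q$ is $2\beta_0\omega^j$. We estimate the other coordinates by (17) and then use (18). For $z\in Z$ this gives
$$v^T(Sz-\hat x_j)\le-\beta_0\Lambda_j(z)+\eta^2(1+2\beta)n\omega^{j+1+D}\|z-\hat z_j\|\le-\frac{\omega^{j-D}}{4n\Delta}\|z-\hat z_j\|.$$
So $v$ is an interior point of $N_X(\hat x_j)$ and lies in the normal cone of no other point. By (1), $y_\beta$ has the constant value $\hat x_j$ near $\hat x_{j+1}$. By (8), every facial $J\in\mathcal B(\hat x_{j+1})$ has $U_J=\mathbb R^n$. The Newton point of $\hat x_{j+1}$ is therefore $\hat x_j$.

(e) *The iteration.* By (17) and $\eta n\omega^D\le1$,
$$\omega^j-1\le\|\hat x_j-\bar x\|\le2\omega^j.$$
Each Newton step thus multiplies the error by at most $4/\omega$. Since $M=I$, the constants in (5) depend only on $\alpha$ and $\beta$. We can therefore fix $\omega=\omega(\alpha,\beta,\tau)$ so that (9) always holds. Started at $\hat x_{2\ell D}$, the algorithm visits all $\hat x_j$ in decreasing order.

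Finally, the constraint matrix of $X$ is $A_0S^{-1}$. So $\chi\le n^2\Delta^2/\eta$ by Lemma 2.4 (iii), and (16) gives the bound on $\log\chi$. □

For $\ell=1$ we obtain $2^{n-2}-2$ iterations with $m=2n+2$. Hence the exponential growth in Theorem 3.4 (iii) cannot be avoided. The coefficients of these examples have exponentially many digits, as they must by Theorem 3.4 (ii). Since all steps are full Newton steps, the examples apply to the local method from [10] as well.

**Corollary 4.3** *Let $s=2$ and $0<\mu\le1\le L$. Let $W(m,\bar\chi)$ be the largest number of iterations of Algorithm 3.1 with facial sets $J_k$, over all starting points and all games that satisfy Assumption 1.1 with at most $m$ constraints and $\chi\le\bar\chi$. If $m\ge16$ and $m^{2C_1}\le\bar\chi\le2^{2^{m/4}}$, then*
$$c\,m\log\bar\chi\le W(m,\bar\chi)\le C\,m\log\bar\chi.$$

**Proof.** The upper bound is Theorem 3.4 (i). For the lower bound, take $\ell:=\lfloor m/16\rfloor$, and let $p$ be the largest integer with $2C_12^p\le\log\bar\chi$. Then $1\le p\le m/4$. The game from Theorem 4.2 has at most $m$ constraints and satisfies $\chi\le\bar\chi$. It needs at least $\ell2^p\ge m\log\bar\chi/(128C_1)$ iterations. □

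It remains to discuss the exponent. The test (10) is the only part of the algorithm that can be affected by a common scaling of $x^0$, $q$ and $b$, and it is invariant exactly when $s=2$.

**Theorem 4.4** *Let $s>1$, $s\ne2$, and $X=\mathbb R\times\mathbb R_+$. There is a positive definite matrix $M\in\mathbb R^{2\times2}$ such that, for every $K$, there are $q$ and $x^0$ for which Algorithm 3.1 performs more than $K$ iterations and $V(x^K)\ge\frac12V(x^0)$.*

**Proof.** (a) Put $\alpha':=1+\alpha$, $\beta':=1+\beta$, $a:=2\alpha'$, and
$$\theta_1(x):=\tfrac12a^2x_1^2,\qquad\theta_2(x):=\tfrac12x_2^2+ax_1x_2-q_0x_2.$$
The matrix $M=\begin{pmatrix}a^2&0\\a&1\end{pmatrix}$ is positive definite. For $u\ge0$, let $x(u):=(u,-u)$ and $w(u):=-f_2(x(u))=q_0-(a-1)u$. Then
$$V_\gamma(x(u))=\frac{a^4u^2}{2(a^2+\gamma)}+\max_{\zeta\ge u}\Big[w(u)\zeta-\frac{1+\gamma}2\zeta^2\Big].$$
Put $\kappa_0:=a^4/((a^2+\alpha)(a^2+\beta))\in(0,1)$. Differentiating the maximum with respect to $\gamma$, we obtain
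$$\phi(u):=V(x(u))=\frac{\kappa_0(\beta-\alpha)}2u^2+\frac12\int_\alpha^\beta\max\Big\{u,\frac{w(u)}{1+\gamma}\Big\}^2d\gamma.$$
So $\phi$ is convex on $[0,\infty)$. Wherever $\alpha'u<w(u)<\beta'u$,
$$\phi(u)=\frac{(1+\kappa_0)(\beta-\alpha)}2u^2+\frac{(w(u)-\alpha'u)^2}{2\alpha'}.$$
Choose $q_0$ so that
$$w(1)=\alpha'+\frac{(1+\kappa_0)\alpha'}{a+\alpha}(\beta-\alpha)\in(\alpha',\beta').$$
Then $\phi'(1)=0$. Fix $e_*\in(0,1)$ so small that $\alpha'u<w(u)<\beta'u$ for $|u-1|\le e_*$ and that $\phi(1+e_*)\le2\phi(1)$. For $|e|\le e_*$ we have $\phi(1+e)=\phi(1)+\frac12\phi''(1)e^2$ with $\phi''(1)>0$.

(b) Consider an iterate $x(1+e)$ with $0<e<e_*$. Since $w(u)<\beta'u$ there, the constraint is active at $y_\beta$ with a positive multiplier. The Newton point is therefore $0=x(0)$. Convexity gives $\phi(0)\ge\phi(1-e)=\phi(1+e)>0$, so (9) fails. The Newton direction $d$ satisfies
$$\nabla V^Td=-(1+e)e\,\phi''(1)<0.\tag{19}$$
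A step of length $t$ along $d$ replaces $e$ by $e-t(1+e)$. If $t(1+e)>2e$, then (11) fails by convexity. Otherwise the quadratic formula for $\phi$ applies. It follows that (11) holds if and only if
$$t(1+e)\le2(1-\sigma)e.\tag{20}$$

(c) Suppose for the moment that (10) is omitted, so that the Newton direction is always kept. We claim that there is an infinite run $x^k=x(1+e_k)$ with $0<e_k<e_*$. For $\sigma>\frac12$, any $e_0\in(0,e_*)$ will do, by (20).

For $\sigma\le\frac12$, choose an integer $l$ with $4\cdot2^{-l}<\min\{\sigma,e_*\}$, and put
$$t_k:=2^{-l(k+1)},\qquad1+e_k:=\prod_{i\ge k}(1-t_i)^{-1}.$$
Then $t_k\le e_k\le4t_k$, and hence $e_{k+1}<\sigma e_k$. Consequently,
$$(1-\sigma)e_k<e_k-e_{k+1}=t_k(1+e_k)<e_k\le2(1-\sigma)e_k.$$
By (20), the line search selects exactly $t_k$. This proves the claim.

(d) Replace $(q,x^0)$ by $(\lambda q,\lambda x^0)$ with $\lambda>0$. As $X$ is a cone, the run from (c) is multiplied by $\lambda$, and the values of $V$ by $\lambda^2$. The tests (9) and (11) are unchanged. In terms of the unscaled quantities, (10) becomes
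$$\nabla V(x^k)^Td^k\le-\rho\lambda^{s-2}\|d^k\|^s.$$
Since $s\ne2$, we can make $\lambda^{s-2}$ arbitrarily small. By (19), this test then holds for $k=0,\dots,K$, so Algorithm 3.1 follows the scaled run for $K+1$ iterations. Along this run, $\lambda^2\phi(1)\le V\le2\lambda^2\phi(1)$. □

## 5 Final Remarks

For strongly monotone quadratic games and $s=2$, finite termination of the method from [5] holds with a count that is uniform in the starting point, the linear cost terms and the right-hand side. With facial index sets, its worst-case order is $m\log(2\chi)$ in the ranges given in Section 4. The choice $s=2$ is permitted by the convergence theory of [5] and needs no other change to the method. For $s>2$, the examples of Theorem 4.4 have very small data, so they concern exact termination and relative accuracy, not a fixed absolute tolerance.

Our bounds count iterations, each of which solves quadratic programs over $X$. We have not tried to optimize their dependence on $\mu$ and $L$. We also do not know whether Theorem 3.4 (i) holds for real matrices without the restriction to facial sets.

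## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry 2, 140–178 (2018).

[2] Alphonse, A., Dvurechensky, P., Papadopoulos, I.P.A., Sirotenko, C.: LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468 (2025).

[3] Bemporad, A., Tatarenko, T.: A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems. arXiv:2611.18351 (2026).

[4] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26, 193–205 (2001).

[5] Dreves, A., von Heusinger, A., Kanzow, C., Fukushima, M.: A globalized Newton method for the computation of normalized Nash equilibria. Preprint 303, Institute of Mathematics, University of Würzburg, March 2011.

[6] Fischer, A., Kanzow, C.: On finite termination of an iterative method for linear complementarity problems. Mathematical Programming 74, 279–292 (1996).

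[7] Granot, F., Skorin-Kapov, J.: Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm. Mathematical Programming 46, 225–236 (1990).

[8] Hansen, T.D., Miltersen, P.B., Zwick, U.: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. Journal of the ACM 60, Article 1 (2013).

[9] von Heusinger, A., Kanzow, C.: Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. Computational Optimization and Applications 43, 353–377 (2009).

[10] von Heusinger, A., Kanzow, C., Fukushima, M.: Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation. Mathematical Programming 132, 99–123 (2012).

[11] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49, 263–265 (1952).

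[12] Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization, Lecture Notes in Computer Science 6655, Springer, 287–300 (2011).

[13] Kanzow, C., Fukushima, M.: Solving box constrained variational inequalities by using the natural residual with D-gap function globalization. Operations Research Letters 23, 45–51 (1998).

[14] Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, Academic Press, 159–175 (1972).

[15] Nutini, J., Schmidt, M., Hare, W.: "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? Optimization Letters 13, 645–655 (2019).

[16] Radzik, T.: Fractional combinatorial optimization. In: Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 429–478 (1998).

[17] Rahimi Baghbadorani, R., Grammatico, S.: Fast Newton methods for linear-quadratic dynamic games with application to autonomous vehicle platooning and intersection crossing. arXiv:2605.01898 (2026).

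[18] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research 34, 250–256 (1986).

[19] Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Mathematical Programming 74, 79–120 (1996).

[20] Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. Journal of Optimization Theory and Applications 92, 439–456 (1997).

[21] Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Mathematics of Operations Research 36, 593–603 (2011).
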